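\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{achievement}{Achievement}
\newenvironment{proofs}{\begin{proof}[Proof Sketch]}{\end{proof}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Complexity Proof of the Sinkhorn Algorithm\\ for Sequentially Composed Optimal Transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn algorithm approximates optimal transport in near-linear time. Watanabe and Isobe extended it to sequentially composed optimal transports, and their main theorem bounds its error and its running time for two composed plans.

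We give a short, self-contained proof of that theorem, with the same iteration, parameters, stopping criterion and output. The proof compares the iterates directly with the unregularized optimum, and this one comparison controls both the error and the number of iterations. It needs no solution of the regularized problem, and hence no strong duality or optimality conditions. It also allows arbitrary positive initial vectors, and it lowers the theorem's dependence on the tolerance $\delta$ from $\delta^{-3}$ to $\delta^{-2}$.
\end{abstract}

\section{Introduction}

Since the work of \citet{Cuturi}, matrix scaling by the Sinkhorn algorithm has been a standard way to approximate optimal transport (OT). \citet{AWR} proved that, after a rounding step, it reaches an additive error $\delta$ in near-linear time, and \citet{DGK} improved the dependence on $\delta$. These analyses pass through the entropically regularized problem. They measure progress against its optimal dual solution, and they return to the original linear program by a second argument.

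\citet{WI} take this route for \emph{sequentially composed OT (SeqOT)}, where a distribution $a$ is moved to a distribution $b$ by $M$ consecutive plans. For $M=2$ the problem is
\begin{equation}\label{eq:seqot}
\OPT:=\min\Big\{\langle C^{(1)},P\rangle+\langle C^{(2)},Q\rangle \;\Big|\; P,Q\ge0,\ \ P\one=a,\ \ P^\top\one=Q\one,\ \ Q^\top\one=b\Big\}.\tag{SeqOT}
\end{equation}
Their main theorem \citep[Thm.~23]{WI} says that a Sinkhorn-type algorithm solves \eqref{eq:seqot} within $\delta$ in $O(m^2(\log m)L^3\delta^{-3})$ operations, when the cost matrices are $m\times m$ with entries in $[0,L]$. Our aim is to prove this theorem, in its full form, without the passage through the regularized problem.

\paragraph{Contributions.}
We attach an explicit number $\Psi_n$ to the $n$-th iterate. Below, $\epsilon$ is the regularization parameter and $r_n$ is the residual tested by the stopping criterion.
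\begin{enumerate}
\item We reduce the analysis to two elementary estimates.
\begin{achievement}[Informal version of Lem.~\ref{lem:progress} and Lem.~\ref{lem:sandwich}]
The numbers $\Psi_n$ satisfy
\begin{gather*}
\Psi_{n+1}-\Psi_n\ge\epsilon r_n^2/4,\\
\Psi_{n+1}\le\OPT\le(\text{cost of the output at step }n)\le\Psi_{n+1}+2\epsilon\log m+3Lr_n.
\end{gather*}
\end{achievement}
The first line is a progress bound of the usual kind, obtained here from $e^t\ge1+t$ and the Cauchy--Schwarz inequality. The simplification lies mainly in the second line, which is read off from one identity for the cost. It replaces four parts of the original proof: Lagrange duality, the Karush--Kuhn--Tucker (KKT) description of optimal plans, the estimate of the optimal dual vectors, and the rounding of an optimal solution to perturbed marginals.

\item We deduce the main theorem in a few lines, in a stronger form.
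\begin{achievement}[Simplified version of Thm.~\ref{thm:main}]
For $\delta\le L$ and any positive initial vectors, the algorithm of Watanabe and Isobe finds a feasible pair of cost at most $\OPT+\delta$ in $O(m^2(\log m)L^2\delta^{-2})$ operations.
\end{achievement}
The rate $\delta^{-2}$ is known for an equivalent iteration for barycenters, with another stopping criterion and output \citep{Kroshnin}. That proof also rests on the regularized dual optimum; we compare it with ours in \S\ref{sec:related}.
\end{enumerate}

\paragraph{Organization of this paper.}
\S\ref{sec:formulation} recalls the problem and the algorithm. \S\ref{sec:complexity} states the two estimates and the main theorem. Earlier work is credited in \S\ref{sec:related}, and \S\ref{sec:conclusion} concludes. Complete proofs are in \S\ref{sec:proofs}.

\paragraph{Notation.}
The probability simplex in $\R^m$ is $\Delta^m$, and $\one$ is an all-ones vector. The product $\odot$, quotients, square roots, $\exp$ and $\log$ act entrywise. Matrices are treated as vectors in $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and the \emph{mass} of an array is the sum of its entries. If $x$ and $y$ have equal mass and the entries of $z$ lie in an interval of length $L$, then subtracting the midpoint of that interval from $z$ shows that
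\begin{equation}\label{eq:holder}
\langle z,x-y\rangle\le\tfrac L2\|x-y\|_1 .
\end{equation}

\section{Problem Formulation and the Sinkhorn Algorithm}\label{sec:formulation}

The problem and the algorithm in this section are those of \citet{WI} for $M=2$, in lighter notation.

\begin{definition}
Fix $C^{(1)}\in\R_{\ge0}^{m_1\times m_2}$, $C^{(2)}\in\R_{\ge0}^{m_2\times m_3}$, $a\in\Delta^{m_1}$ and $b\in\Delta^{m_3}$. A pair $(P,Q)\in\R_{\ge0}^{m_1\times m_2}\times\R_{\ge0}^{m_2\times m_3}$ is \emph{consistent} if $P^\top\one=Q\one$. It is \emph{feasible} if, in addition, $P\one=a$ and $Q^\top\one=b$. We put $\cost(P,Q):=\langle C^{(1)},P\rangle+\langle C^{(2)},Q\rangle$, so that $\OPT$ is the least cost of a feasible pair.
\end{definition}

Throughout, $L:=\max(\|C^{(1)}\|_\infty,\|C^{(2)}\|_\infty)$ and $N:=m_1m_2^2m_3$. We assume $N>1$, as the choice of $\epsilon$ in the theorem requires. The indices $j$, $k$, $l$ run from $1$ to $m_1$, $m_2$, $m_3$, respectively.

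\begin{definition}\label{def:iteration}
Let $\epsilon>0$ and $K^{(i)}:=\exp(-C^{(i)}/\epsilon)$. Starting from positive vectors $u^0\in\R^{m_1}$, $w^0\in\R^{m_2}$ and $v^0\in\R^{m_3}$, the \emph{Sinkhorn iteration} is
\[
w^{n+1}:=\sqrt{\frac{(K^{(1)})^\top u^n}{K^{(2)}v^n}},\qquad
u^{n+1}:=\frac{a}{K^{(1)}(\one/w^{n+1})},\qquad
v^{n+1}:=\frac{b}{(K^{(2)})^\top w^{n+1}} .
\]
The matrices induced before and after the update of $w^n$ are
\begin{align*}
P^n&:=\Diag(u^n)K^{(1)}\Diag(\one/w^n), & Q^n&:=\Diag(w^n)K^{(2)}\Diag(v^n),\\
X^n&:=\Diag(u^n)K^{(1)}\Diag(\one/w^{n+1}), & Y^n&:=\Diag(w^{n+1})K^{(2)}\Diag(v^n),
\end{align*}
and the \emph{residual} is $r_n:=\|a-X^n\one\|_1+\|b-(Y^n)^\top\one\|_1$.
\end{definition}

Zero entries in $a$ and $b$ are allowed, since $u^n$ and $v^n$ stay nonnegative and nonzero, and so $w^n$ stays positive. The boundary marginals $\mu^n:=(P^n)^\top\one=\big((K^{(1)})^\top u^n\big)/w^n$ and $\nu^n:=Q^n\one=w^n\odot K^{(2)}v^n$ are positive as well. They satisfy $w^{n+1}/w^n=\sqrt{\mu^n/\nu^n}$, and therefore
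\begin{equation}\label{eq:half}
X^n=P^n\Diag\big(\sqrt{\nu^n/\mu^n}\big),\quad
Y^n=\Diag\big(\sqrt{\mu^n/\nu^n}\big)Q^n,\quad
(X^n)^\top\one=Y^n\one=\sqrt{\mu^n\odot\nu^n}.
\end{equation}
By the first two equalities, $r_n$ is exactly the left-hand side of the stopping criterion in \citet[Thm.~23]{WI}. By the third, $(X^n,Y^n)$ is consistent, and both matrices have mass $Z_n:=\sum_k\sqrt{\mu^n_k\nu^n_k}>0$.

The algorithm ends by normalizing and rounding this pair. Only the following case of the rounding lemma is needed, and we reprove it in \S\ref{sec:proofs}.

\begin{lemma}[{\citealp[Lem.~7]{AWR}}]\label{lem:round}
Let $x\in\Delta^m$, $y\in\Delta^{m'}$ and $P\in\R_{\ge0}^{m\times m'}$ with $P^\top\one=y$. In $O(mm')$ operations one can compute $\widetilde P\ge0$ with $\widetilde P\one=x$, $\widetilde P^\top\one=y$ and $\|\widetilde P-P\|_1\le2\|P\one-x\|_1$.
\end{lemma}

\begin{definition}\label{def:output}
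The \emph{output} $(\widetilde X^n,\widetilde Y^n)$ at step $n$ is obtained by applying Lem.~\ref{lem:round} to $X^n/Z_n$ with $x=a$, and to $(Y^n/Z_n)^\top$ with $x=b$, transposing the second result back.
\end{definition}

Both roundings keep the common boundary marginal, so the output is feasible. Any procedure with the guarantees of Lem.~\ref{lem:round} may be used. In \citet{WI}, the matrices $X^n/Z_n$ and $Y^n/Z_n$ are called $\mathbf P^{(n+0.5,1)}$ and $\mathbf P^{(n+0.5,2)}$.

\section{Complexity when $M=2$}\label{sec:complexity}

The analysis follows one scalar along the iteration. For $n\ge1$, define
\begin{equation}\label{eq:psi}
f^n:=-\epsilon\log\big(K^{(1)}(\one/w^n)\big),\quad
g^n:=-\epsilon\log\big((K^{(2)})^\top w^n\big),\quad
\Psi_n:=\langle a,f^n\rangle+\langle b,g^n\rangle .
\end{equation}
The first lemma says that a large residual makes $\Psi_n$ grow.

\begin{lemma}\label{lem:progress}
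For every $n\ge1$, we have $r_n\le2$ and $\Psi_{n+1}-\Psi_n\ge\epsilon r_n^2/4$.
\end{lemma}
\begin{proofs}
Updating $w^n$ removes the mass $1-Z_n$ from each matrix. The increase of $\Psi_n$ is at least $2\epsilon(1-Z_n)$, while $r_n^2$ is at most $8(1-Z_n)$. The full proof is in \S\ref{sec:proof-progress}.
\end{proofs}

The second lemma is the key step. It traps both the optimal value and the cost of the output in a short interval that starts at $\Psi_{n+1}$.

\begin{lemma}\label{lem:sandwich}
For every $n\ge0$,
\[
\Psi_{n+1}\ \le\ \OPT\ \le\ \cost(\widetilde X^n,\widetilde Y^n)\ \le\ \Psi_{n+1}+2\epsilon\log m_2+3Lr_n .
\]
\end{lemma}
\begin{proofs}
The cost of a consistent pair equals a linear term in its outer marginals plus $\epsilon$ times a nonnegative cross-entropy. For an optimal pair the linear term is $\Psi_{n+1}$. For $(X^n/Z_n,Y^n/Z_n)$ it is within $Lr_n$ of $\Psi_{n+1}$, and the cross-entropy is an entropy, at most $2\log m_2$. Rounding adds at most $2Lr_n$. The full proof is in \S\ref{sec:proof-sandwich}.
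\end{proofs}

We can now state the main theorem. The inequality \eqref{eq:accuracy} and the bound \eqref{eq:WI}, for the initial vectors $u^0=\one/\|K^{(1)}\|_1$, $w^0=\one$ and $v^0=\one/\|K^{(2)}\|_1$, make up Thm.~23 of \citet{WI}. As in that theorem, a square root is one arithmetic operation. The kernels $K^{(i)}$ are formed once, at unit cost per entry.

\begin{theorem}\label{thm:main}
Let $\delta>0$ and $\epsilon:=\delta/(2\log N)$. Run the Sinkhorn iteration from any positive initial vectors, and stop at the first index $\tau\ge0$ with $16Lr_\tau\le\delta$. Then
\begin{equation}\label{eq:count}
\tau\le1+\frac{76L}{\delta}+\Big(\frac{76L}{\delta}\Big)^2\log N,
\end{equation}
and the output is a feasible pair with
\begin{equation}\label{eq:accuracy}
\cost(\widetilde X^\tau,\widetilde Y^\tau)\le\OPT+\delta .
\end{equation}
The number of arithmetic operations is $O\big(\max(m_1m_2,m_2m_3)\,(1+L^2\delta^{-2}\log N)\big)$. In particular, if $\delta<\|C\|_\infty$, where $C_{jl}:=\min_k\big(C^{(1)}_{jk}+C^{(2)}_{kl}\big)$, then it is
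\begin{equation}\label{eq:WI}
O\big(\max(m_1m_2,m_2m_3)\,L^2(\log N)\,\delta^{-3}\|C\|_\infty\big).
\end{equation}
\end{theorem}
\begin{proofs}
When the criterion holds, Lem.~\ref{lem:sandwich} gives \eqref{eq:accuracy}. While it fails, the same lemma bounds $\OPT+\delta/2-\Psi_{n+1}$ by $19Lr_n$. By Lem.~\ref{lem:progress}, the reciprocal of this shifted gap then grows by at least a fixed amount at every step, but it cannot exceed $2/\delta$. The full proof is in \S\ref{sec:proof-main}.
\end{proofs}

\paragraph{Another Stopping Criterion.}
Watanabe and Isobe also consider the boundary mismatch $\|\mu^n-\nu^n\|_1$. For $n\ge1$, the argument in \S\ref{sec:proof-progress} shows that it is at least $r_n$, and that Lem.~\ref{lem:progress} holds with it in place of $r_n$. So Thm.~\ref{thm:main} holds, by the same proof, if we stop at the first $n\ge1$ with $16L\|\mu^n-\nu^n\|_1\le\delta$.

\section{Related works}\label{sec:related}

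\paragraph{SeqOT and barycenters:}
The proof of \citet{WI} adapts that of \citet{AWR}. It derives the Lagrange dual (their Prop.~3) and the KKT conditions (Lem.~10). It counts iterations through a Kullback--Leibler formula for the dual increments (Lem.~17), a bound on the optimal dual vectors (Lem.~19) and Pinsker's inequality (Lem.~20). For the error, it shows that the last iterate is optimal for a regularized problem with perturbed marginals, and rounds an optimal solution of \eqref{eq:seqot} to those marginals. We keep from this proof the use of a monotone potential and the treatment of the normalization by $Z_n$.

After transposing $Q$, \eqref{eq:seqot} is a fixed-support barycenter problem for two equally weighted measures, and Def.~\ref{def:iteration} is the iterative Bregman projection method of \citet{Benamou}. The closest other analysis is therefore that of \citet{Kroshnin}, which treats any number of measures and reaches $\delta^{-2}$. It derives the dual problem, bounds the oscillation of the iterates and of an optimal dual solution, and applies a gradient inequality. It then counts iterations in two phases, following \citet{DGK}, and handles the regularization error afterwards. Their Lem.~6 already measures progress by the lost mass. Our Lem.~\ref{lem:progress} is a two-measure version of it, in which the lost mass is a squared Hellinger distance and the classical comparison with total variation applies.

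\paragraph{Analysis of the Sinkhorn algorithm:}
The vectors $f^n$ and $g^n$ are the usual soft $c$-transforms, and $\Psi_n$ is, up to a constant, a value of the semi-dual objective \citep{CP}. The bound on their oscillation is standard. \citet[Lem.~2.6]{LYW} apply it to both the iterates and the optimal dual solution to reach $\delta^{-2}$ for vanilla OT. Summing reciprocal gaps is standard too: it appears in \citet{DGK} and in the general framework of \citet{Peyre}, where the gap is taken to the regularized optimum. For vanilla OT, \citet{CS} and \citet{Kamenetsky} use Sinkhorn-type potentials as feasible points of the unregularized dual, in order to certify computed solutions. Lem.~\ref{lem:sandwich} is a certificate of this kind. Our point is that it also gives the iteration count, and that a shift of the gap by $\delta/2$ removes the need for two phases.

\section{Conclusion}\label{sec:conclusion}
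The complexity theorem of Watanabe and Isobe follows from one progress bound and one comparison with the unregularized optimum. Their convergence results in the Hilbert metric are separate statements, which we neither use nor reprove. We also leave aside their question about $M>2$. There the inner matrices need not have mass one, so Lem.~\ref{lem:progress} does not carry over as it stands.

\appendix
\section{Proofs in \S\ref{sec:formulation} and \S\ref{sec:complexity}}\label{sec:proofs}

\subsection{Proof of Lem.~\ref{lem:round}}
This is the procedure of \citet{AWR}. Let $p:=P\one\in\Delta^m$. Multiply each row $j$ with $p_j>x_j$ by $x_j/p_j$, and call the result $P'$. This removes the mass $\theta:=\frac12\|p-x\|_1$. If $\theta=0$, return $P$. Otherwise $\alpha:=x-P'\one$ and $\beta:=y-(P')^\top\one$ are nonnegative and have mass $\theta$. Hence $\widetilde P:=P'+\alpha\beta^\top/\theta$ has the required marginals, and $\|\widetilde P-P\|_1\le2\theta=\|p-x\|_1$. \qed

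\subsection{Proof of Lem.~\ref{lem:progress}}\label{sec:proof-progress}
Since $n\ge1$, Def.~\ref{def:iteration} and \eqref{eq:psi} give $u^n=a\odot e^{f^n/\epsilon}$ and $v^n=b\odot e^{g^n/\epsilon}$. Hence
\[
X^n\one=a\odot e^{(f^n-f^{n+1})/\epsilon},\qquad (Y^n)^\top\one=b\odot e^{(g^n-g^{n+1})/\epsilon}.
\]
Adding up all entries of these two vectors and using $e^t\ge1+t$, we get $2Z_n\ge2+(\Psi_n-\Psi_{n+1})/\epsilon$, that is,
\begin{equation}\label{eq:lost}
\Psi_{n+1}-\Psi_n\ge2\epsilon(1-Z_n).
\end{equation}
Also $P^n\one=a$ and $(Q^n)^\top\one=b$, so $\mu:=\mu^n$ and $\nu:=\nu^n$ are probability vectors. Their geometric mean $s:=\sqrt{\mu\odot\nu}$ lies between them in each entry. By \eqref{eq:half},
\[
r_n\le\|P^n-X^n\|_1+\|Q^n-Y^n\|_1=\|\mu-s\|_1+\|\nu-s\|_1=\|\mu-\nu\|_1\le2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|\mu-\nu\|_1^2\le\sum_k(\sqrt{\mu_k}-\sqrt{\nu_k})^2\sum_k(\sqrt{\mu_k}+\sqrt{\nu_k})^2=(2-2Z_n)(2+2Z_n)\le8(1-Z_n).
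\]
With \eqref{eq:lost}, this proves the lemma. \qed

\subsection{Proof of Lem.~\ref{lem:sandwich}}\label{sec:proof-sandwich}
Write $w,f,g$ for $w^{n+1},f^{n+1},g^{n+1}$, and put
\[
S_{jk}:=e^{f_j/\epsilon}K^{(1)}_{jk}/w_k,\qquad T_{kl}:=w_kK^{(2)}_{kl}e^{g_l/\epsilon}.
\]
By \eqref{eq:psi}, the rows of $S$ and the columns of $T$ are positive vectors in $\Delta^{m_2}$. Taking logarithms gives
\[
C^{(1)}_{jk}=f_j-\epsilon\log w_k-\epsilon\log S_{jk},\qquad
C^{(2)}_{kl}=g_l+\epsilon\log w_k-\epsilon\log T_{kl}.
\]
In the cost of a consistent pair $(P,Q)$ the terms in $\log w_k$ cancel, so
\begin{equation}\label{eq:identity}
\cost(P,Q)=\langle P\one,f\rangle+\langle Q^\top\one,g\rangle+\epsilon\langle P,-\log S\rangle+\epsilon\langle Q,-\log T\rangle .
\end{equation}

\paragraph{Lower bounds.}
For a feasible pair, the first two terms of \eqref{eq:identity} add up to $\Psi_{n+1}$, and the last two are nonnegative. Thus $\Psi_{n+1}\le\OPT$. Moreover $\OPT\le\cost(\widetilde X^n,\widetilde Y^n)$, because the output is feasible.

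\paragraph{Upper bound.}
Consider the consistent pair $(X,Y):=(X^n/Z_n,Y^n/Z_n)$, whose outer marginals $p:=X\one$ and $q:=Y^\top\one$ are probability vectors. We have $\|p-X^n\one\|_1=|1-Z_n|\le\|a-X^n\one\|_1$, and likewise for $q$. The triangle inequality then gives
\begin{equation}\label{eq:marginals}
\|p-a\|_1+\|q-b\|_1\le2r_n .
\end{equation}
Each row of $X$ is a multiple of the same row of $S$, and each column of $Y$ is a multiple of the same column of $T$. So $X_{jk}=p_jS_{jk}$ and $Y_{kl}=T_{kl}q_l$. Therefore $\langle X,-\log S\rangle$ and $\langle Y,-\log T\rangle$ are averages of entropies of distributions on $m_2$ points, and each is at most $\log m_2$.

All entries of $K^{(1)}$ and $K^{(2)}$ lie in $[e^{-L/\epsilon},1]$. By \eqref{eq:psi}, any two entries of $f$ thus differ by at most $L$, and the same holds for $g$. Now \eqref{eq:identity}, followed by \eqref{eq:holder} and \eqref{eq:marginals}, yields
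\[
\cost(X,Y)\le\langle p,f\rangle+\langle q,g\rangle+2\epsilon\log m_2\le\Psi_{n+1}+Lr_n+2\epsilon\log m_2 .
\]
Finally, $\|\widetilde X^n-X\|_1+\|\widetilde Y^n-Y\|_1\le4r_n$ by Lem.~\ref{lem:round} and \eqref{eq:marginals}. These four matrices have mass one and the costs lie in $[0,L]$, so \eqref{eq:holder} gives $\cost(\widetilde X^n,\widetilde Y^n)\le\cost(X,Y)+2Lr_n$. \qed

\subsection{Proof of Thm.~\ref{thm:main}}\label{sec:proof-main}
The choice of $\epsilon$ ensures $2\epsilon\log m_2\le\delta/2$. If $16Lr_n\le\delta$, then Lem.~\ref{lem:sandwich} gives
\[
\cost(\widetilde X^n,\widetilde Y^n)\le\OPT+\delta/2+3\delta/16,
\]
which proves \eqref{eq:accuracy}.

Suppose that the criterion fails for $n=1,\dots,t$, and put $D_n:=\OPT+\delta/2-\Psi_n$. Lem.~\ref{lem:sandwich} shows that $D_n\ge\delta/2$ for all $n\ge1$. For $1\le n\le t$ we have $\delta<16Lr_n$, so Lem.~\ref{lem:sandwich} and Lem.~\ref{lem:progress} give
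\[
D_{n+1}\le\delta+3Lr_n\le19Lr_n\le38L,\qquad D_n-D_{n+1}\ge\epsilon r_n^2/4>0 .
\]
Consequently
\[
\Big(\frac1{D_{n+1}}-\frac1{D_n}\Big)^{-1}=D_{n+1}+\frac{D_{n+1}^2}{D_n-D_{n+1}}\le38L+\frac{(38L)^2}{\epsilon}=:B .
\]
Summing the reciprocals over $n=1,\dots,t$ gives $t/B\le1/D_{t+1}\le2/\delta$. Hence the iteration stops, and $\tau\le1+2B/\delta$, which is \eqref{eq:count}.

The initialization, each iteration with its stopping test, and the final rounding each take $O(m_1m_2+m_2m_3)$ operations. Since $\log N\ge\log2$, the stated total follows from \eqref{eq:count}. If $\delta<\|C\|_\infty$, then $\delta<2L$, so $1+L^2\delta^{-2}\log N=O(L^2\delta^{-2}\log N)$. Multiplying by $\|C\|_\infty/\delta>1$ gives \eqref{eq:WI}. \qed

\end{document}
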